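# Lower Bounds on Learning Random Automata with Low-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a random $n$-state deterministic finite acceptor cannot be predicted, in mean square, by a low-degree polynomial in a sample of $n^{3/2-\epsilon}$ uniformly chosen, correctly labeled strings. This holds for lengths from $2\log n$ up to a small power of $n$, and for degrees up to a small power of $n$, although $O(n\log n)$ examples suffice for a learner with unlimited time. For lengths $L$ between $\log n$ and $2\log n+O(1)$ the bound is $\sqrt{n2^L}$ up to a factor $n^{\epsilon}$, and a polynomial time state merging algorithm matches it.

## 1 Introduction

Angluin, Eisenstat, Kontorovich and Reyzin [1] proved that random deterministic finite acceptors (DFAs) are hard to learn with statistical queries when the distribution on examples may depend on the target. They asked what happens under the uniform distribution. Fish and Reyzin [8] later observed that no nontrivial lower bound was known for that problem. Cheng [6] has recently given a polynomial time algorithm for it, whose sample size is a very large power of the number of states $n$.

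There are only $n^{2n}2^n$ machines, so exhaustive search reaches any fixed accuracy with $O(n\log n)$ examples. It remains to ask whether an efficient learner can come close to this. The hardness results of Daniely and Vardi [7] and Giapitzakis et al. [10] use uniform examples, but they concern specially constructed automata.

### 1.1 Learning from Sparse Samples

The question has a long experimental history. Lang [13]; see also the account in [1], generated random machines of about $n$ states. He measured what fraction of the $16n^2-1$ strings of length at most $2\log n+3$ must be labeled before the state merging method of Trakhtenbrot and Barzdin [18] generalizes. The Abbadingo competition [14] made this task a benchmark for grammatical inference and led to better merging heuristics.

A rough calculation suggests where such methods stall. Suppose we have $N$ examples of length $L$. Prefixes must have length about $\log n$ before most of them can be merged, and two such prefixes have about $N^2/(n2^L)$ sampled continuations in common. So direct evidence for a merge runs out at $N\approx\sqrt{n2^L}$, which is about $n^{3/2}$ in Lang's experiment. This calculation leaves open whether a method that pools weak evidence from the whole sample could do better.

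### 1.2 Lower Bounds

We prove that no low-degree polynomial method does substantially better. A predictor has *degree $D$* if it is a sum of terms, each an arbitrary function of at most $D$ labeled examples. Examples include polynomials of degree $D$ in the empirical answers to any number of fixed statistical queries, counts of agreeing continuations, and entries of products of $D$ empirical Hankel matrices. Failure at polylogarithmic degree is a standard form of evidence for average-case hardness [5, 12, 16], though it is not a proof of hardness [11].

Let $L\ge\log n$ and
$$N_0=\sqrt{n\cdot\min(2^L,n^2)}.$$
Theorem 1 gives an absolute constant $C$ with the following property. If $K\ge\max(D,L)$ and $1\le N\le N_0/K^C$, then every predictor of degree $D$ has mean squared error at least $1-2/K^2$ on the $\pm1$ label of any fixed test string. The predictor $0$ has error $1$. The theorem is unconditional, the automaton is uniformly random, and the labels are noiseless.

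In Lang's experiment, therefore, polylogarithmic degree fails with $n^{3/2}/\mathrm{polylog}\,n$ examples, and degree $n^{\epsilon/C}$ fails with $n^{3/2-\epsilon}$ examples. The latter bound persists for lengths up to $n^{\epsilon/C}$. It thus applies to the setting of [1], where the number of states is a power of the length, provided the power is large. We know of no earlier low-degree lower bound for this problem.

To show that the bound is in the right place, Theorem 2 analyzes a state merging algorithm. For $L=O(\log n)$ it learns in polynomial time from $n^{\epsilon}\sqrt{n2^L}$ examples.

The proof bounds correlation by a dual certificate, following Schramm and Wein [16] and Sohn and Wein [17]. Three features of automata require more work.

1. Merges near the start state really are detectable below $N_0$. We give the predictor that part of the machine.
2. Rare dense pieces of the transition graph spoil the estimates, so we condition on their absence. Such conditioning is familiar from low-degree bounds [2] and from the tangles of Friedman [9] and Bordenave [4], but it makes the transitions dependent. We recover exact cancellation by exchanging pieces among independent copies of the machine, a device related to disagreement percolation [3].
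3. Without label noise, our certificate is not given by cumulants. We treat it as a bounded analytic function that vanishes on product distributions.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$. Logarithms are to base 2, and $n$ is assumed to be sufficiently large.

### 2.1 Model of Random DFAs

The state set $Q$ has $n$ elements, including a start state $q_0$. The values of $\delta:Q\times\Sigma\to Q$ and of the labeling $\ell:Q\to\{-1,1\}$ are independent and uniform. The target is $f(x)=\ell(\delta(q_0,x))$.

The domain $X$ is $\Sigma^L$ or $\Sigma^{\le L}$, where $L\ge\log n$. Each $x\in X$ is placed in the sample, with its label, independently with probability $p=N/2^L$. We write $\xi_x$ for the indicator of this event. The expected sample size lies between $N$ and $2N$.

### 2.2 Learning with Low-Degree Polynomials

Fix a test string $x_0\in\Sigma^{\le L}$. A predictor of degree $D$ is a function
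$$g=\sum_{T\subseteq X,\ |T|\le D}\Big(\prod_{x\in T}\xi_x\Big)\,g_T(f|_T),$$
where the real functions $g_T$ are arbitrary and may depend on $x_0$.

Throughout Sections 3 and 4, $K\ge\max(D,L)$ is an integer and $1\le N\le N_0/K^C$. Hence $\log n\le K\le n^{3/(2C)}$. We set
$$R=K^3,\qquad \rho=\lfloor(\log n)/200\rfloor,\qquad t=\lfloor\log(n/K^5)\rfloor,\qquad \Lambda=\min(2^L,n^2).$$
The constants in $O(\cdot)$ in those sections are absolute and do not depend on $C$, which is chosen last.

## 3 The Structure of Random DFAs

### 3.1 The Top of the Machine

Let $U$ be the set of states reached from $q_0$ by strings of length less than $t$. Transitions out of $U$ are *revealed*, and together they form the *top*. The others are *hidden*. Breadth first search finds the top without examining a hidden transition, so given the top, the hidden transitions are independent and uniform.

Let $\mathrm{Anc}(Y)$ be the set of states from which $Y$ can be reached by zero or more revealed transitions. We claim that with probability at least $1-1/n$,
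$$|\mathrm{Anc}(\{q\})|\le K^2\quad\text{for every state }q.\tag{1}$$

Only states of the search tree need attention. Start with the tree path to $q$. While some revealed transition outside the current graph enters one of its vertices, add that transition and the tree path to its source. If this stops after fewer than $K$ additions, then $\mathrm{Anc}(\{q\})$ lies on at most $K$ paths of at most $K$ states each.

Otherwise there are $K+1$ strings of length at most $t$ whose paths form a tree together with $K$ extra edges. Fix such strings and expose their at most $K^2$ transitions one at a time. Then $K$ of these must lead to states already visited, which has probability at most $(K^4/n)^K$. The union bound gives $(2n/K^5)^{K+1}(K^4/n)^K\le n(2/K)^K\le1/n$.

### 3.2 Tangles

An *edge* is a triple in $Q\times\Sigma\times Q$. A *tangle* is a graph with at most $3\rho$ edges that has more edges than vertices. A minimal tangle is connected and has minimum degree at least 2, ignoring directions.

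If $\delta$ has no tangle, then at most two strings of a given length $j\le\rho$ lead from one given state to another. Indeed, three such paths would form a connected graph with at most one undirected cycle. If there is no directed cycle, the paths are simple, and there are at most two. If the cycle is directed, a path is determined by its ends and its length.

By recording the state every $\rho$ steps, we obtain the following for any set $Y$ of states in a tangle-free machine:
$$\#\{x\in\Sigma^j:\text{the path of }x\text{ from }q_0\text{ stays in }Y\}\le(2|Y|)^{\lceil j/\rho\rceil}.\tag{2}$$

### 3.3 Replicas and Closed Sets

*Replicas* $\delta^1,\dots,\delta^R$ are transition functions with a common top. Under the *product law*, all their hidden transitions are independent and uniform.

For $Z\subseteq Q$, a *$Z$-tangle* is a minimal tangle satisfying three conditions: it has a vertex in $Z$, each of its edges belongs to some replica, and its edges with source outside $Z$ all belong to a single replica. The set $Z$ is *closed* if it contains the vertices of every $Z$-tangle.

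A $Z$-tangle is a $Z'$-tangle for every $Z'\supseteq Z$. Hence intersections of closed sets are closed, and every set $Y$ has a least closed superset $\mathrm{cl}(Y)$. We claim that with probability at least $1-4^{-R}$ over the top and the replicas,
$$|\mathrm{cl}(Y)|\le K^7\quad\text{whenever }|Y|\le K^6.\tag{3}$$

Generate the replicas from independent uniform transition functions $\eta^0,\dots,\eta^R$. The top is that of $\eta^0$, and $\delta^a$ agrees with $\eta^0$ on $U$ and with $\eta^a$ elsewhere. To build $\mathrm{cl}(Y)$, start with the edgeless graph on $Y$. Repeatedly add a $Z$-tangle that has a vertex outside the current vertex set $Z$.

Suppose a step adds $v$ vertices and $v+j$ edges. The old part of the tangle is a proper subgraph, so minimality gives $j\ge1$. The new vertices have degree at least 2, so at most $2j$ ends of new edges lie at old vertices. While the graph has at most $K^7$ vertices, the step is specified by the following data.

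- The number $v\le3\rho$, and a rooted forest, with directions and letters, that attaches the new vertices to old ones. There are at most $16^v$ such forests.
- The old vertices of attachment and the other $j$ edges, with $K^{O(j)}$ choices.
- The names of the new vertices, with at most $n^v$ choices.
- For each new edge, a function $\eta^a$ containing it. By the definition of a $Z$-tangle there are at most $R\,2^{3\rho}(R+1)^{2j}$ choices.

Any $e$ distinct edges lie in their specified functions with probability at most $n^{-e}$. In a union bound over sequences of steps, a step with parameter $j$ therefore contributes a factor of at most $32^{3\rho}K^{O(j)}n^{-j}\le n^{-0.9j}$. The probability that some $Y$ admits $2K^6$ steps is at most
$$(n+1)^{K^6}(2n^{-0.9})^{2K^6}\le4^{-R}.$$
Fewer steps produce at most $K^6+6\rho K^6\le K^7$ vertices, which proves (3).

A minimal tangle in one machine arises from a single vertex by a step with $j\ge2$. The same count thus shows that $\delta$ has a tangle with probability at most $2n\cdot n^{-1.8}\le n^{-3/4}$.

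Call a top *good* if it satisfies (1) and, conditional on it, $\delta$ has a tangle with probability at most $n^{-1/4}$ and (3) fails with probability at most $2^{-R}$. Let $G$ be the event that the top is good and $\delta$ has no tangle. Markov's inequality gives $\Pr[G]\ge1-n^{-1/3}$.

From now on we fix a good top. Let $\nu$ be the uniform distribution on its tangle-free extensions. Since $(1-n^{-1/4})^{-R}\le2$, the probability of any event for $R$ independent replicas drawn from $\nu$ is at most twice its probability under the product law.

### 3.4 Footprints

The *exit* of a string is the first state on its path outside $U$, or its final state if there is none. The exit depends only on the top. The *footprint* of a string in a replica consists of its final state and all the states outside $U$ that it visits. When no replica is named, the footprint is the union over all replicas.

**Lemma 1.** *Under the product law, suppose that the hidden transitions exposed so far in a replica have their sources in a set $Y$ of at most $K^5$ states. Follow a fixed string of length at most $L$, exposing transitions as needed. The probability that it exposes a new transition and afterwards visits $Y$ is at most $K^{O(1)}/n$.*

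*Proof.* Consider the last transition exposed before the visit. Let $Y'$ consist of $Y$ and the states the string visited before taking that transition. After taking it, the string follows revealed transitions until it reaches $Y$ or the source of an exposed hidden transition. So the transition led into $\mathrm{Anc}(Y')$. By (1), each of the at most $L$ exposures does this with probability at most $K^2(K^5+L)/n$. ∎

Next we count the strings in $\Sigma^{\le L}$ with a given exit $z$. Each begins with a path inside $\mathrm{Anc}(\{z\})$ that either has length at least $t$ or is the whole string. Apply (1) and (2), noting that $(2K^2)^{1/\rho}\le3/2$ and $t/\rho=O(1)$. The count is at most
$$\sum_{j<t}(2K^2)^{\lceil j/\rho\rceil}+\sum_{j=t}^{L}(2K^2)^{\lceil j/\rho\rceil}2^{L-j+1}\le K^{O(1)}2^L/n.$$

We deduce that under the product law, with probability at least $1-2^{-R}$,
$$\text{every state is in the footprint of at most }K^{O(1)}2^L/n\text{ strings of }\Sigma^{\le L}.\tag{4}$$

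To see this, fix a replica and a state $q$. Draw $2R$ independent uniform strings from $\Sigma^{\le L}$ and follow them in turn. Let $Y$ consist of $q$ and all states visited by earlier strings. If $q$ is in the footprint of the next string, then either its exit is in $Y$, or it exposes a new transition at its exit and afterwards visits $Y$. By the count above and Lemma 1, this has conditional probability at most $\theta=K^{O(1)}/n$.

So the fraction of strings whose footprint in this replica contains $q$ has $2R$-th moment at most $\theta^{2R}$. It exceeds $2\theta$ with probability at most $4^{-R}$. A union bound over states and replicas gives (4).

## 4 Predicting Random DFAs

In this section the top is the fixed good top, $\delta$ has law $\nu$, and the labels of the states are uniform. We construct a random variable $V$ such that
$$\mathrm E[g\,f(x_0)]=\mathrm E[gV]\ \text{ for every }g\text{ of degree }D,\qquad \mathrm E[V^2]\le K^{-2}.\tag{5}$$
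The lower bound will then follow from the Cauchy–Schwarz inequality.

### 4.1 The Certificate

Call two strings *equivalent* if they have the same exit and the same suffix remaining there. Equivalent strings always end in the same state.

For $T\subseteq X$ with $|T|\le D$, let $I$ consist of the strings of $T$ together with $x_0$. We count $x_0$ as a separate element even if the same string occurs in $T$. Let $\omega$ be the partition of $I$ by final state, and let $\omega_0$ be its partition into equivalence classes.

Expose the at most $2K^2$ hidden transitions used by $I$. If none leads to a state of the search tree or to a state already visited, then $\omega=\omega_0$. Under the product law each does so with probability at most $3/K^5$. Hence under $\nu$,
$$\Pr[\omega\ne\omega_0]\le1/K.\tag{6}$$

Let $A_T$ be the event that inequivalent strings of $T$ end in different states. Let $k(T)$ be the number of equivalence classes in $T$. On $A_T$, the vector $f|_T$ is uniform over the $2^{k(T)}$ labelings that respect equivalence. Define recursively
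$$\mu_T(y)=\mathrm E\Big[\Big(f(x_0)-\sum_{T'\subsetneq T}u_{T'}\Big)\mathbf 1\{f|_T=y\}\Big],\qquad u_T=\frac{2^{k(T)}\mu_T(f|_T)\,\mathbf 1_{A_T}}{\Pr[A_T]}.\tag{7}$$
Then $u_\emptyset=0$ and $\mathrm E[u_T\mathbf 1\{f|_T=y\}]=\mu_T(y)$. Thus $f(x_0)-\sum_{T'\subseteq T}u_{T'}$ is orthogonal to every function of $f|_T$. Put
$$V=\sum_{|T|\le D}u_T\prod_{x\in T}\frac{\xi_x-p}{1-p}.$$

The expectation of $\prod_{x\in T}\xi_x\prod_{x\in T'}\frac{\xi_x-p}{1-p}$ is $p^{|T|}$ if $T'\subseteq T$, and $0$ otherwise. This proves the identity in (5). The terms of $V$ are orthogonal, $p\le1/2$, and $\Pr[A_T]\ge1/2$. Therefore
$$\mathrm E[V^2]\le2\sum_{m=1}^D(4p)^m\sum_{|T|=m}\|\mu_T\|_1^2.\tag{8}$$

### 4.2 Reduction to Replicas

Fix $T$ of size $m\ge1$. The vector $\mu_T$ depends only on the law of $\omega$. Describe that law by the probabilities $\lambda=(\lambda_\omega)$ of the partitions strictly coarser than $\omega_0$, so that $\omega_0$ has probability $1-\sum\lambda_\omega$. We need two properties of the function of $\lambda$ defined by (7).

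First, it is analytic and bounded for complex $\lambda$ with $\|\lambda\|_1\le1/4$. There the complex measure has total variation at most $3/2$, and each denominator has modulus at least $3/4$. So $\|\mu_T\|_1\le\frac32+2\sum_{T'\subsetneq T}\|\mu_{T'}\|_1$, and induction gives
$$\|\mu_T\|_1\le b:=4^m m!.$$

Second, it vanishes on product laws. A *split* is a division of $I$ into nonempty unions $I_1,I_2$ of equivalence classes, with $x_0\in I_1$. Suppose $\omega=\alpha\sqcup\beta$, where $\alpha$ and $\beta$ are independent partitions of $I_1$ and $I_2$. We claim that $\mu_{T'}=0$ for every $T'\subseteq T$ that meets $I_2$, and in particular for $T$.

By induction, only subsets of $T'\cap I_1$ contribute to the sum in (7). Independence then writes $\mu_{T'}(y)$ as a product of two factors. The factor for $I_1$ is zero by the orthogonality noted after (7).

Let $F(\lambda)=\sum_y s_y\mu_T(y)$, with signs $s_y$ fixed so that $F=\|\mu_T\|_1$ at the true law. Expand $F=\sum_jF_j$ into homogeneous polynomials. Cauchy's estimate gives $|F_j(\lambda)|\le b(4\|\lambda\|_1)^j$. By the polarization inequality, the symmetric $j$-linear form $\tilde F_j$ of $F_j$ has modulus at most $b\,4^jj^j/j!\le b\,11^j$ on unit vectors.

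Let $e_\omega$ be the coordinate vectors, with $e_{\omega_0}=0$, and define
$$\Phi(\omega^1,\dots,\omega^R)=\sum_{j=0}^R\binom Rj^{-1}\sum_{a_1<\dots<a_j}\tilde F_j(e_{\omega^{a_1}},\dots,e_{\omega^{a_j}}).$$
For independent $\omega^a$ with law $\lambda$, we have $\mathrm E\,\Phi=\sum_{j\le R}F_j(\lambda)$.

For a sequence of partitions, let $h$ count the terms that differ from the partition into equivalence classes. Then $|\Phi|\le b\sum_{j\le R}(11h/R)^j$. Consequently
$$|\Phi|\le2b\ \text{ if }h\le R/22,\qquad|\Phi|\le12^Rb\ \text{ always}.\tag{9}$$

**Lemma 2.** *Given a split, let $\alpha=(\alpha^a)$ and $\beta=(\beta^a)$ be sequences of $R$ partitions of $I_1$ and $I_2$ that respect equivalence. If $h(\alpha)+h(\beta)\le R$, then the average of $\Phi\big((\alpha^{\pi(a)}\sqcup\beta^a)_a\big)$ over all permutations $\pi$ of $\{1,\dots,R\}$ is zero.*

*Proof.* Call the average $\Psi(\alpha,\beta)$. It is symmetric in each sequence separately. Draw all the $\alpha^a$ and $\beta^a$ independently, with laws given by small nonnegative vectors $\lambda'$ and $\lambda''$. Since $F$ vanishes at the resulting product law $\lambda$,
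$$\mathrm E\,\Psi=\mathrm E\,\Phi=-\sum_{j>R}F_j(\lambda).$$
Moreover $\|\lambda\|_1\le\|\lambda'\|_1+\|\lambda''\|_1$. So $\mathrm E\,\Psi$, which is a polynomial in $(\lambda',\lambda'')$, has no monomial of degree at most $R$.

Suppose the lemma fails, and take a counterexample with $h(\alpha)+h(\beta)$ least. Consider the monomial of that degree formed from the variables of its nontrivial terms. By minimality, only reorderings of $\alpha$ and $\beta$ contribute to its coefficient. The coefficient is therefore a positive multiple of $\Psi(\alpha,\beta)\ne0$, a contradiction. ∎

In particular, $\Phi=0$ whenever some element of $I$ is a singleton in every $\omega^a$. To see this, split that element off and note that all permutations give the same value.

### 4.3 Cancellation

Draw $R$ independent replicas from $\nu$, and let $\omega^a$ be the partition of $I$ in replica $a$. Let $Z$ be the least closed set that contains the footprint of $x_0$ and contains every footprint of an element of $I$ that it meets.

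Let $I_1$ consist of the elements whose footprints lie in $Z$. Let $I_2$ consist of the others, whose footprints miss $Z$. If $I_2\ne\emptyset$, this is a split. Since footprints include final states, each $\omega^a$ has the form $\alpha^a\sqcup\beta^a$.

For a permutation $\pi$, form new replicas as follows: replica $a$ uses $\delta^{\pi(a)}$ at states in $Z$ and $\delta^a$ elsewhere. The top is unchanged. The operation has three further properties.

*The new replicas have no tangles.* A minimal tangle in new replica $a$ that misses $Z$ would lie in $\delta^a$. One that meets $Z$ is a $Z$-tangle, so it is contained in $Z$ and would lie in $\delta^{\pi(a)}$.

*The footprints are unchanged.* A string takes transitions only at states in its footprint or in $U$, and all replicas agree on $U$. So in new replica $a$, the strings of $I_1$ follow their paths in $\delta^{\pi(a)}$, and those of $I_2$ follow their paths in $\delta^a$. The new partitions are $\alpha^{\pi(a)}\sqcup\beta^a$.

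*The set $Z$ is unchanged.* The $Z$-tangles are the same before and after, so $Z$ stays closed. For $Y\subseteq Z$, every $Y$-tangle lies inside $Z$, where we have only renumbered the replicas. Hence the closed subsets of $Z$ are also the same.

The operation is therefore a bijection on the tuples of replicas having a given $Z$, and these tuples are equally likely. It preserves the split and the number $h(\alpha)+h(\beta)$. Averaging over $\pi$ and applying Lemma 2, we find that the event
$$\{I_2\ne\emptyset,\ h(\alpha)+h(\beta)\le R\}$$
contributes exactly zero to $\mathrm E\,\Phi$.

Let $E_T$ be the event that $I_2=\emptyset$ and that every element of $I$ shares its final state with another element in some replica. Write $h=h(\omega^1,\dots,\omega^R)$, and note that $h(\alpha)+h(\beta)\le2h$. So all remaining contributions come from $E_T$ or from the event $h>R/22$.

By (6), the latter event has probability at most $2^RK^{-R/22}$, and $|F-\mathrm E\,\Phi|\le b\sum_{j>R}(4/K)^j$. Together with (9), this yields
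$$\|\mu_T\|_1\le4^mm!\,\big(2\Pr[E_T]+2^{-R}\big).\tag{10}$$

### 4.4 Counting

Suppose $E_T$ occurs. Join two elements of $I$ if they share a final state in some replica. Every component of this graph has at least two elements.

We list $I$ as $x_0,x_1,\dots,x_m$, one component at a time, beginning with that of $x_0$. Within a component, each element after the first is chosen to be joined to an earlier one. We call these elements *closers*.

When a component is finished and elements remain, the footprint of some remaining element meets the closure of the union of the listed footprints. Otherwise that closure would contain $Z$, and $I_2$ would be nonempty. We begin the next component with such an element and call it an *opener*. At most $m/2$ of $x_1,\dots,x_m$ are openers.

For each closer, name a replica in which it shares its final state with an earlier element. The closer is *new* if in that replica it uses a hidden transition that no earlier element uses. Otherwise it is *old*.

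A *pattern* records the type of each of the $m$ positions and the replica named for each closer. There are at most $(3R)^m$ patterns. Fix one with $o\le m/2$ openers, $r$ new closers and $c$ old closers. For $\mathbf x=(x_1,\dots,x_m)$, let $P(\mathbf x)$ be the probability, under the product law, that $\mathbf x$ fits the pattern, the replicas have no tangles, and (3) and (4) hold. We bound $P$ in two ways.

First fix $\mathbf x$ and expose the strings in order. A new closer exposes a transition and afterwards reaches a state visited by an earlier string. Lemma 1 gives
$$\max_{\mathbf x}P(\mathbf x)\le(K^{O(1)}/n)^r.$$

Next fix tangle-free replicas satisfying (3) and (4), and count the choices for $x_i$ given its predecessors. Their footprints contain at most $K^6$ states in total. The footprint of $x_i$ meets the closure of these states, whatever its type. So by (3) and (4) there are at most $K^{O(1)}2^L/n$ choices.

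For an old closer there is a better bound. Let $Y$ be the set of states visited by its predecessors in the named replica. The path of the closer ends in $Y$, and it takes hidden transitions only at states of $Y$. It therefore stays in $\mathrm{Anc}(Y)$, which has at most $K^5$ states. Apply (2) to prefixes of length at most $\min(L,\lceil2\log n\rceil)$. This leaves at most $K^{O(1)}2^L/\Lambda$ choices. Hence
$$\sum_{\mathbf x}P(\mathbf x)\le K^{O(m)}(2^L/n)^{o+r}(2^L/\Lambda)^c.$$

We multiply the two bounds and use $n\le\Lambda\le n^2$ and $o\le m/2$:
$$p^m\sum_{\mathbf x}P(\mathbf x)^2\le K^{O(m)}\Big(\frac Nn\Big)^o\Big(\frac N{n^2}\Big)^r\Big(\frac N\Lambda\Big)^c\le K^{O(m)}\Big(\frac N{\sqrt{n\Lambda}}\Big)^m.\tag{11}$$

To return from the product law to $\nu$, note that
$$\Pr[E_T]\le2\Big(2\cdot2^{-R}+\sum P(\mathbf x)\Big).$$
The sum has $m!\,(3R)^m=K^{O(m)}$ terms at most, one for each ordering of $T$ and each pattern. Substitute this into (10) and (8), apply the Cauchy–Schwarz inequality to the sum, and use (11). Since $\sum_{|T|=m}p^m\le(2N)^m\le n^{2m}$, we obtain
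$$\mathrm E[V^2]\le\sum_{m=1}^DK^{O(m)}\Big((N/N_0)^m+n^{2m}4^{-R}\Big).$$
Here $N/N_0\le K^{-C}$, $n^{2m}\le4^{K^2}$ and $R=K^3$. For a large enough absolute constant $C$, the right side is at most $K^{-2}$. This completes the proof of (5).

For every good top we now have $|\mathrm E[gf(x_0)]|\le K^{-1}\mathrm E[g^2]^{1/2}$. Averaging over good tops gives the same inequality conditional on $G$. In the unconditioned model, extend $V$ by setting $V=f(x_0)$ outside $G$. The identity in (5) still holds, and $\mathrm E[V^2]\le K^{-2}+n^{-1/3}\le2K^{-2}$. Finally,
$$\mathrm E[(g-f(x_0))^2]=1+\mathrm E[(g-V)^2]-\mathrm E[V^2].$$
We have proved the following.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. Let $L\ge\log n$, let $K\ge\max(D,L)$ be an integer, and let*
$$1\le N\le\sqrt{n\cdot\min(2^L,n^2)}\,\big/\,K^C.$$
*Let $f$ be computed by a uniformly random $n$-state DFA, and sample each string of $\Sigma^L$, or of $\Sigma^{\le L}$, independently with probability $N/2^L$. Then for every $x_0\in\Sigma^{\le L}$ and every predictor $g$ of degree $D$,*
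$$\mathrm E[(g-f(x_0))^2]\ge1-2/K^2.$$
*The same bound holds conditional on the event $G$, which has probability at least $1-n^{-1/3}$. It holds even if the functions $g_T$ depend arbitrarily on the transitions out of all states at distance less than $\lfloor\log(n/K^5)\rfloor$ from the start.*

## 5 State Merging

We now show that a polynomial time algorithm succeeds with slightly more than $\sqrt{n2^L}$ examples. It merges prefixes level by level, in the tradition of [13, 15, 18], and it works for every $n$-state target. Fix $\epsilon>0$ and assume that $L=O(\log n)$ and $n^\epsilon\sqrt{n2^L}\le N\le2^L$. We first take $X=\Sigma^L$.

### 5.1 Algorithm

Let $s=\lceil\sqrt L\rceil$, $\tau=8^{-s}$ and $M=\lceil n/\tau\rceil$. Then $2^s$ and $1/\tau$ are $n^{o(1)}$. By random subsampling we obtain $L^2$ independent samples, each of rate $p'=p/L^2$. This is possible because $1-(1-p')^{L^2}\le p$.

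For $u,u'\in\Sigma^j$, let $d(u,u')$ be the fraction of $v\in\Sigma^{L-j}$ with $f(uv)\ne f(u'v)$. Extend $d$ to sets by averaging over their members. The triangle inequality continues to hold.

The algorithm maintains a partition of $\Sigma^j$ into at most $M$ classes. It begins with singletons at $j=\lceil\log n\rceil$. Each of at most $s$ rounds proceeds as follows.

1. Increase $j$ by $s$, or to $L$ if that is nearer. Replace each class $A$ by the classes $Aw$, where $w$ ranges over the possible added letters. Call a class *large* if it has at least $\tau2^j/(M2^s)$ members.
2. Using fresh samples, estimate $d(A,B)$ to within $\tau$ for all large classes $A$ and $B$.
3. Draw $M$ uniform strings from $\Sigma^j$. The large classes containing them are the *centers*. Assign every large class to the center at least estimated distance, and assign the other classes to arbitrary centers. Merge classes with the same center. If there is no center, merge all classes.

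At $j=L$, estimate the mean label of each large class to within $\tau$, using the same size threshold, and predict its sign. On other classes predict arbitrarily.

### 5.2 Correctness

We first justify the estimates. For a large class $A$ and a suffix $v$, one sample gives the estimator
$$\frac1{p'|A|}\sum_{u\in A}\xi_{uv}f(uv)$$
of the mean of $f(uv)$ over $u\in A$. These estimators are unbiased and independent for different $v$. Their variance is at most $\sigma^2=n^{1+o(1)}/(p2^j)$.

Multiply the estimators for $A$ and $B$ from two independent samples, and average over $v$. The result has mean $1-2d(A,B)$. Since $2^j\ge n$, its variance is at most
$$2^{j-L}(\sigma^4+2\sigma^2)\le n^{o(1)}\Big(\frac{n^22^L}{2^jN^2}+\frac nN\Big)\le n^{-\epsilon+o(1)}.$$
At $j=L$ we also have $\sigma^2\le n^{-\epsilon+o(1)}$, which covers the final estimates. Medians of $O(\log n)$ repetitions make all estimates in a round accurate except with probability $1/n\le\tau$. In total this uses $O(L^{3/2})$ of the samples.

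Write $[u]$ for the class of $u$. Define the *cost* of a partition as $\gamma=\mathrm E\,d(u,[u])$ for uniform $u$. The cost is initially zero, and step 1 preserves it. After step 1, the classes that are not large contain at most a fraction $\tau$ of the strings.

For uniform $u$, let $u'$ be the first string drawn in step 3 that reaches the same state. By exchangeability, it exists except with probability at most $n/(M+1)\le\tau$. Given its state it is uniform, so it takes each value with probability at most $2^{-j}$. Since $d(u,u')=0$,
$$d([u],[u'])\le d([u],u)+d(u',[u']).$$

The expected distance from $[u]$ to its assigned center is therefore at most $2\gamma+O(\tau)$. By the triangle inequality through the center, the new cost has expectation at most $4\gamma+O(\tau)$. The final expected cost is thus $O(4^s\tau)=o(1)$. At $j=L$, the majority labels of the classes have error at most the cost, and our predictions add $O(\tau)$ in expectation.

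For $X=\Sigma^{\le L}$, run the algorithm for each length from $L-s$ to $L$. The assumption on $N$ forces $2^L\ge n^{1+2\epsilon}$, so these lengths exceed $\log n$. Each satisfies the assumption with $\epsilon/2$ in place of $\epsilon$, and shorter strings form a fraction $o(1)$ of $X$. All steps take time polynomial in $2^L$, which gives the following.

**Theorem 2.** *Fix $\epsilon>0$, and let $L=O(\log n)$ and $n^\epsilon\sqrt{n2^L}\le N\le2^L$. A randomized algorithm running in time polynomial in $n$ learns every $n$-state DFA from the sample of Section 2.1, with expected error $o(1)$ under the uniform distribution on $X$.*

## 6 Discussion

For lengths $\alpha\log n+O(1)$ with $1<\alpha\le2$, the two theorems meet at $n^{(\alpha+1)/2}$ examples. In Lang's experiment, a fraction $n^{-1/2+\epsilon}$ of the strings suffices in polynomial time. A fraction $n^{-1/2-\epsilon}$ is insufficient for polynomials of degree $n^{\Omega(\epsilon)}$, while a fraction $O((\log n)/n)$ suffices for exhaustive search.

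Theorem 1 concerns polynomial predictors and mean squared error. It is evidence against general polynomial time algorithms, and it does not exclude them. We have also not expressed the algorithm of Theorem 2 as a low-degree polynomial.

For lengths well beyond $2\log n$, we do not know whether the exponent $3/2$ is best possible. The best sample exponent for efficient learning of random DFAs from long uniform strings remains open.
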